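# The Exact Cost of Switching in Bandits: An Instance-Optimal Approach to Fixed-Confidence Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing the arm under study is often expensive, for example when a drug must wash out or a production line must be rebuilt. The optimal number of samples in fixed-confidence pure exploration is known with its exact constant, but the switching needed to attain it has had no such description. We give one for Gaussian bandits, in a model that covers arm switches, asymmetric change-over costs and batches with a switching limit. We show that every sample-efficient algorithm pays, to first order, at least the value of a noiseless planning problem. We then construct an algorithm that attains the optimal sample complexity and approaches this value on all instances at once, to any prescribed first-order accuracy. The bounds match for all unstructured semialgebraic problems and all polyhedral problems, structured or not. In the polyhedral case we find the optimal cost in closed form. For best-arm identification with gaps $g_a$, hard instances require $(1+o(1))\sum_a\log(1/g_a^2)/\log\log(1/\delta)$ switches. For ranking all the arms, only the smallest gap contributes.

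## 1 Introduction

An experimenter pays for each observation, and often pays again to move from one alternative to another. The first price is well understood. Identifying the correct answer with confidence $1-\delta$ takes about $T^*(\mu)\log(1/\delta)$ samples, where $T^*(\mu)$ is the characteristic time of the instance [3, 7]. This paper determines the second price.

Mwai, Malekipirbazari and Johansson [8] posed best-arm identification under a limit on the switching rate. They used batches of fixed size with at most $s$ switches each, and proved asymptotic optimality as $\delta\to0$. They left open a bound that displays the effect of switching, and the adaptive choice of batch sizes. Behind both lies the question of how little switching is compatible with an optimal stopping time.

Earlier work shows that switching is negligible on a fixed instance as $\delta\to0$. Slowly switching policies retain the optimal constant [13, 9], and three batches in expectation suffice for best-arm identification [6]. Few switches also suffice when an indifference zone is given [5]. The difficulty appears when one algorithm must be efficient on easy and hard instances at the same $\delta$. The closest work there is by Tuynman and Degenne [12], who extend an argument of Tao, Zhang and Zhou [11]. For top-$m$ identification and thresholding they use $O(\log T^*)$ batches, hence $O(K\log T^*)$ switches, and prove a batch lower bound that is smaller by iterated logarithms. Batch lower bounds do not bound switches, because an algorithm may inspect every reward while staying on one arm. In regret minimization, Simchi-Levi and Xu [10] connect switching budgets to shortest Hamiltonian paths.

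**Main contributions. 1)** We formulate the problem of minimizing a general switching cost under a sample budget (Section 2). **2)** We lower bound this cost, for every identification problem, by the value of a noiseless planning problem (Section 3). **3)** We give an algorithm that matches the bound instance by instance, including its leading constant (Section 4). **4)** We evaluate the optimum for all polyhedral problems, with explicit formulas for best-arm, top-$m$, ranking and linear problems, and for the sparse batches of [8] with adaptive sizes (Section 5).

## 2 Problem Formulation

There are $K\ge2$ arms, and arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards. A *problem* consists of at least two, and finitely many, disjoint nonempty sets $\Theta_i\subset\mathbb R^K$. The vector $\mu$ lies in their union $\Theta$, and the task is to name its set. Let $\mathrm{Alt}(\mu)$ be the union of the other sets. An algorithm is *$\delta$-correct* if it returns a wrong answer with probability at most $\delta$ on every instance. We assume $\delta\le1/4$.

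The problem is *semialgebraic* if each $\Theta_i$ is a finite Boolean combination of polynomial inequalities, and *polyhedral* if these can be taken affine. It is *unstructured* if the closure $\bar\Theta$ is a product of nondegenerate intervals, such as $\mathbb R^K$ or $[0,1]^K$.

Write $\|x\|=\max_a|x_a|$ and $\|x\|_U=\max_{a\in U}|x_a|$. The *margin* $\Delta(x)$ is the second smallest of the distances from $x$ to the sets $\Theta_i$. It is 1-Lipschitz, and for $\mu\in\Theta$ it is the distance to $\mathrm{Alt}(\mu)$. We evaluate algorithms on instances with $\Delta(\mu)>0$. The characteristic time satisfies

$$T^*(\mu)^{-1}:=\max_{w\in\Sigma^K}\inf_{\lambda\in\mathrm{Alt}(\mu)}\sum_a\frac{w_a(\mu_a-\lambda_a)^2}{2},\qquad \frac{2}{\Delta(\mu)^2}\le T^*(\mu)\le\frac{2K}{\Delta(\mu)^2},\tag{1}$$

where $\Sigma^K$ is the simplex. Let $w^*(\mu)$ be a maximizer, and put $T(\mu)=\max\{T^*(\mu),e\}$.

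A *cost model* is a family $\mathcal U$ of nonempty sets of arms, called *setups*, that covers all arms, together with finite costs $c(U,U')\ge0$. For batch $b$ the algorithm chooses a setup $U_b$ and how often to play each of its arms, with at least one play in total. The batch cannot be interrupted, and its rewards are seen when it ends. After $\beta$ batches and $\tau$ plays, the algorithm stops, having paid

$$S=\sum_{b=2}^{\beta}c(U_{b-1},U_b).$$

With single-arm setups and $c(U,U')=\mathbb 1[U\ne U']$, the cost $S$ is the number of switches. Staying is free, so all fully sequential algorithms are included. Other matrices $c$ describe wash-out costs. With all setups of size at most $s+1$ and $c\equiv1$, the quantity $S+1$ counts the sparse batches of [8], now with freely chosen sizes.

Given a sample budget $\Lambda$, let $\mathrm{OPT}(\mu,\delta,\Lambda)$ be the value of

$$\begin{aligned}\underset{\phi}{\text{minimize}}\quad&\mathbb E_\mu[S]\\ \text{subject to}\quad&\phi\text{ is }\delta\text{-correct},\\ &\mathbb E_\lambda[\tau]\le\Lambda\,T(\lambda)\ \text{ for all }\lambda\in\Theta\text{ with }T(\lambda)\le T(\mu).\end{aligned}\tag{2}$$

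The algorithm $\phi$ may be tailored to $\mu$, so this is an instance-wise benchmark. Since $\mathbb E_\mu[\tau]\ge T^*(\mu)\,\mathrm{kl}(\delta,1-\delta)$ [3], a budget $\Lambda$ close to $\log(1/\delta)$ demands the optimal stopping time. Throughout,

$$\ell=\log\Lambda,\qquad R=\frac{\log T(\mu)}{\ell},\qquad L=\log(1/\delta)+\log\log T(\mu).$$

The switching cost is measured on the scale $R$, and our results are sharp when $\Lambda$ and $R$ are large. Constants in $O(\cdot)$ depend only on the problem and the cost model. Those in $O_d(\cdot)$ may also depend on a parameter $d$. "Large $\Lambda$" refers to a threshold that does not depend on $\mu$ or $\delta$.

## 3 Lower Bounding the Cost of Switching in Pure Exploration

An efficient algorithm cannot commit to a long batch while an easy instance remains plausible, since it would then exceed that instance's budget. The batch lower bounds of [11, 12] apply this idea along a single chain of instances. To account for switching, we must record how precisely each arm has been measured.

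### 3.1 A Lower Bound by Safe Plans

A *plan* is a finite sequence $(U_1,n_1),\dots,(U_J,n_J)$ of setups and positive real sizes. Its cost is $\sum_{j\ge2}c(U_{j-1},U_j)$. Imagine that a batch of size $n$ reveals the means in its setup to accuracy $n^{-1/2}$, and that all means are initially known to accuracy $t^{-1/2}$. The instances that survive before batch $j$ are

$$B_j=\big\{\lambda\in\Theta:\ t\|\lambda-\mu\|^2\le1,\ \ n_i\|\lambda-\mu\|_{U_i}^2\le1\text{ for all }i<j\big\}.$$

The plan is *$\Lambda$-safe from $t$* if

$$n_j\,\Delta(\lambda)^2\le\Lambda\qquad\text{for all }j\text{ and all }\lambda\in B_j.\tag{3}$$

It *reaches* $t'$ if some $n_j\ge t'$. Let $D_\mu(\Lambda;t,t')$ be the least cost of a plan that is $\Lambda$-safe from $t$ and reaches $t'$. Define

$$D_\mu(\Lambda)=D_\mu\big(\Lambda;1,\Delta(\mu)^{-2}\big),$$

with $D_\mu(\Lambda)=0$ if $\Delta(\mu)\ge1$. This quantity involves no randomness and is nonincreasing in $\Lambda$.

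**Theorem 1.** *For every problem, every cost model and all large $\Lambda$,*

$$\mathrm{OPT}(\mu,\delta,\Lambda)\ge(1-2\delta)\,D_\mu\big(\Lambda\,\ell^{6K+9}\big)-O(1+R/\ell).$$

Appendix A proves this by showing that the batches of any feasible algorithm form a safe plan with high probability.

## 4 Plan-Following Algorithms

An algorithm cannot simply follow the optimal plan, because that plan depends on $\mu$ at accuracies not yet reached. Two facts overcome this. First, safety can be checked during execution, so an unsuitable plan can be abandoned before it wastes samples. Second, in a semialgebraic problem, a rescaled plan changes between safe and unsafe only a bounded number of times as the scale varies. A cheap plan can therefore be found by trial and then reused.

### 4.1 Learning a Plan Across Scales

Fix an integer $d\ge4$, and put $q=\Lambda^{1/d}$, $N=d^2$ and $t_i=q^{iN}$. A *template* is a sequence $(U_j,k_j)_{j\le J}$ with integers $0\le k_1\le\dots\le k_J=N$ and $J\le|\mathcal U|(N+1)^K$. At scale $t$ it gives the plan with sizes $tq^{k_j}$. The set $\mathcal P$ of templates is finite.

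The algorithm maintains a confidence set $\mathcal B$ and uses three routines, always with fresh samples.

- **Measure$(U,n)$.** Play each arm of $U$ exactly $\lceil\ell^2n\rceil$ times. Remove from $\mathcal B$ every $\lambda$ that differs from one of the resulting sample means by more than $1/(2\sqrt n)$.
- **Survey$(n)$.** Call Measure$(U,n)$ along a fixed minimal list of setups covering all arms. If some $\tilde\mu\in\mathcal B$ then has $n\Delta(\tilde\mu)^2\ge\ell^2$, call Test$(\tilde\mu)$.
- **Test$(\tilde\mu)$**, in phase $i$. Put $\omega_a=b_i^2\,T^*(\tilde\mu)w_a^*(\tilde\mu)/2$ and $|v|_\omega^2=\sum_a\omega_av_a^2$. Using the same list of setups, play arm $a$ exactly $\lfloor\omega_a\rfloor+1$ times, obtaining sample means $y$. If $|y-\tilde\mu|_\omega\le b_i-u_i$, stop and return the answer of $\tilde\mu$.

The test parameters are

$$\delta_i=\frac{\delta}{3(N+1)(i+2)\log^2(i+2)},\qquad u_i=\sqrt K+\sqrt{2\log(1/\delta_i)},\qquad b_i=\frac{u_i+\sqrt K+\ell}{1-\sqrt K/\ell}.$$

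Finishing with one optimally allocated test after a pilot estimate follows [6, 12].

**Algorithm 1** (input: $\delta,\Lambda,d$). For phases $i=0,1,2,\dots$:

1. If $m$ divides $i$, restore the list of candidate templates to $\mathcal P$.
2. Set $\mathcal B\leftarrow\Theta$ and call Survey$(t_i)$.
3. Take a cheapest candidate, or go to step 4 if there is none. For $j=1,\dots,J$:
   - If some $\lambda\in\mathcal B$ has $t_iq^{k_j}\Delta(\lambda)^2>\Lambda/q$, delete the candidate and go to step 4.
   - Otherwise call Measure$(U_j,t_iq^{k_j})$.

   If the template is completed, begin the next phase.
4. Call Survey$(t_iq^k)$ for $k=1,\dots,N$.

A phase has $O_d(1)$ batches, so its cost is at most some positive integer $\Gamma=O_d(1)$. We take $m=\Gamma|\mathcal P|$.

### 4.2 An Upper Bound on the Switching Cost

**Theorem 2.** *Let the problem be semialgebraic, let $d\ge4$, and let $\Lambda$ be large given $d$. Algorithm 1 is $\delta$-correct and stops almost surely whenever $\Delta(\mu)>0$. For every $\mu$ with $L\le\Lambda$,*

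$$\mathbb E_\mu[\tau]\le T^*(\mu)\,L+O_d\big(T(\mu)\Lambda/\ell\big),\qquad \mathbb E_\mu[S]\le D_\mu\big(\Lambda^{1-2/d}\big)+O(R/d)+O_d(1).$$

Theorems 1 and 2 evaluate the same function at slightly different budgets. Our main result removes this difference.

**Theorem 3.** *Let the problem be polyhedral, or semialgebraic and unstructured. For every cost model and every $\eta\in(0,1)$ there are $d$ and $M$ such that the following holds. For all $\Lambda\ge M$, all $\delta\le1/4$ and all $\mu$ with $L\le(1-\eta)\Lambda$, Algorithm 1 is feasible for (2), and its cost $S$ satisfies*

$$(1-2\delta)D_\mu(\Lambda)-\eta R-M\ \le\ \mathrm{OPT}(\mu,\delta,\Lambda)\ \le\ \mathbb E_\mu[S]\ \le\ D_\mu(\Lambda)+\eta R+M.$$

The proofs are in Appendices B and C.

**Tightness of the bound.** Algorithm 1 does not know $\mu$, while its competitors in (2) may be designed for it. For small $\delta$, that knowledge has no first-order value. For semialgebraic problems outside the two classes of Theorem 3, the bounds still match up to an arbitrarily small change in the exponent of $\Lambda$.

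**Comparison to unrestricted switching.** With $\Lambda=2\log(1/\delta)$, Theorem 2 gives $\limsup_{\delta\to0}\mathbb E_\mu[\tau]/\log(1/\delta)\le T^*(\mu)$, the guarantee of Track-and-Stop [3]. A term of order $T^*\log\log T^*$ is unavoidable in general, even without switching costs [2].

## 5 Closed Forms for Polyhedral Problems

### 5.1 Certificates and Their Cost

For a polyhedral problem, fix a finite set $\mathcal H$ of nonconstant affine functions whose signs determine membership in each $\Theta_i$. Scale them to be 1-Lipschitz. A *face* is a nonempty set consisting of all points with a given sign vector. Both $\bar\Theta$ and the boundary

$$Z=\{x:\Delta(x)=0\}=\bigcup_{i\ne j}\bar\Theta_i\cap\bar\Theta_j$$

are closed unions of faces.

Let $F\subset Z$ be a face. A direction $v$ *resolves* $F$ if $\nu+\epsilon v\in\bar\Theta\setminus Z$ for $\nu\in F$ and all small $\epsilon>0$. The signs of $\nu+\epsilon v$ depend only on $F$ and $v$, so the choice of $\nu$ is irrelevant. A set $C$ of arms is a *certificate* for $F$ if every resolving direction is nonzero somewhere on $C$. Watching these arms reveals every way of breaking the tie. Let $h(F)$ be the smallest size of a certificate.

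A *leg* from $U$ to $U'$ is a walk $U=U_0,U_1,\dots,U_n=U'$ with $n\ge1$ such that $U_1\cup\dots\cup U_n$ is a certificate. Give $(U,U')$ the least cost of such a leg as its weight, and let $\kappa(F)$ be the minimum mean weight of a cycle on $\mathcal U$. When $h(F)\ge1$, this gives:

| Cost model | $\kappa(F)$ |
|---|---|
| Number of switches | $h(F)-1$ |
| Metric switching costs | Length of the shortest path visiting all arms of some certificate |
| Batches with at most $s$ switches | $\lceil h(F)/(s+1)\rceil$ |

The *pattern* of $\mu$ at resolution $r$ is its sign vector with every entry satisfying $|f(\mu)|\le r$ replaced by zero. Set $\kappa_\mu(r)=\kappa(F)$ if this is the sign vector of a face $F\subset Z$, and $\kappa_\mu(r)=0$ otherwise. Define

$$V(\mu)=2\int_0^1\kappa_\mu(r)\,\frac{dr}{r}.$$

**Theorem 4.** *For every polyhedral problem, every cost model and all large $\Lambda$, we have $V(\mu)=O(\log T(\mu))$ and*

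$$D_\mu(\Lambda)=\frac{V(\mu)}{\log\Lambda}+O(1+R/\ell).$$

Appendix D gives the proof. Taking $\eta$ arbitrarily small in Theorem 3 yields the following law.

**Corollary 1.** *In a polyhedral problem, let $\delta\to0$ and let $\mu$ vary so that $\log\log(1/\delta)=o(\log T(\mu))$ and $\log\log T(\mu)=o(\log(1/\delta))$. For every fixed $\gamma>1$,*

$$\mathrm{OPT}\big(\mu,\delta,\gamma\log(1/\delta)\big)=\frac{V(\mu)+o(\log T(\mu))}{\log\log(1/\delta)}.$$

### 5.2 Examples and Discussion

Let the means range over $\mathbb R^K$, except in the linear example, and sort them as $\mu_1\ge\dots\ge\mu_K$. For top-$m$ identification, put $g_a=\mu_a-\mu_{m+1}$ for $a\le m$ and $g_a=\mu_m-\mu_a$ for $a>m$. Best-arm identification is the case $m=1$. Set $g_a=\infty$ for indices out of range, and let $\psi(g)=\max\{0,\log(1/g^2)\}$. Appendix E derives the following values.

| Problem | Cost | $V(\mu)$, up to $O(1)$ |
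|---|---|---|
| Best arm | Switches | $\sum_{a\ge2}\psi(g_a)$ |
| Top-$m$ | Switches | $\sum_{k\ge1}\psi(\min\{g_{m+1-k},g_{m+k}\})$ |
| Full ranking | Switches | $\psi(\min_a(\mu_a-\mu_{a+1}))$ |
| Thresholding | Switches | $0$ |
| Sign of $\langle z,\theta\rangle$, where $\mu=X\theta$ | Switches | $(\min\{\lVert u\rVert_0:X^\top u=z\}-1)\log T(\mu)$ |
| Best arm | Batches with at most $s$ switches | $\sum_{k\ge0}\psi(g_{1+k(s+1)})$ |
| Any polyhedral problem | Unrestricted batches | $\log T(\mu)$ |

**Switching and sampling measure different difficulties.** When all gaps are comparable, finding the best arm takes $K-1$ times as many switches as ranking all arms. Two close arms show that ranking is hard, which justifies further sampling. They do not show that finding the best arm is hard, since a third arm could be clearly better. In the linear example, sampling is governed by the smallest $\ell_1$-norm of a representation of $z$ [1], and switching by the smallest support.

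**The questions of [8].** The sixth row gives the dependence on $s$ under optimally adapted batch sizes: only every $(s+1)$-th gap contributes. Dividing Corollary 1 by the stopping time and letting $\gamma\downarrow1$ also gives, in that regime, the least switching rate compatible with optimal best-arm identification:

$$\frac{\mathbb E_\mu[S]}{\mathbb E_\mu[\tau]}\sim\frac{\sum_{a\ge2}\psi(g_a)}{T^*(\mu)\log(1/\delta)\log\log(1/\delta)}.$$

In the same regime, and for a fixed number of arms, the last row closes the gap between the batch bounds of [12].

## 6 Discussion

The cost of switching comes from repeatedly confirming that the instance is hard enough to justify more samples. Safe plans capture this cost to first order. In polyhedral problems it is the cost of repeatedly visiting a certificate at each resolution.

The results have limits. When $D_\mu(\Lambda)=o(R)$, as in thresholding, they show that the optimum is negligible on the scale $R$ without identifying its order. At fixed $\delta$, a factor $1-2\delta$ separates the bounds. The lower-order constants depend on the problem, and Algorithm 1 searches a very large set of templates. It establishes what is attainable, and we make no claim about its practical performance.

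## Bibliography

[1] G. Elfving. Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23:255–262, 1952.

[2] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72, 1964.

[3] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. In *Conference on Learning Theory*, 2016.

[4] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[5] L. J. Hong and B. L. Nelson. An indifference-zone selection procedure with minimum switching and sequential sampling. In *Winter Simulation Conference*, 2003.

[6] T. Jin, Y. Yang, J. Tang, X. Xiao, and P. Xu. Optimal batched best arm identification. In *Advances in Neural Information Processing Systems*, 2024.

[7] S. Juneja and S. Krishnasamy. Sample complexity of partition identification using multi-armed bandits. In *Conference on Learning Theory*, 2019.

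[8] N. Mwai, M. Malekipirbazari, and F. D. Johansson. Understanding exploration in bandits with switching constraints: A batched approach in fixed-confidence pure exploration. In *European Workshop on Reinforcement Learning*, 2025.

[9] G. R. Prabhu, S. Bhashyam, A. Gopalan, and R. Sundaresan. Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality. arXiv:2007.12961, 2020.

[10] D. Simchi-Levi and Y. Xu. Phase transitions and cyclic phenomena in bandits with switching constraints. In *Advances in Neural Information Processing Systems*, 2019.

[11] C. Tao, Q. Zhang, and Y. Zhou. Collaborative learning with limited interaction: Tight bounds for distributed exploration in multi-armed bandits. In *Foundations of Computer Science*, 2019.

[12] A. Tuynman and R. Degenne. The batch complexity of bandit pure exploration. In *International Conference on Machine Learning*, 2025.

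[13] N. K. Vaidhiyan and R. Sundaresan. Active search with a cost for switching actions. arXiv:1505.02358, 2015.

[14] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

# Appendix

We use three standard facts about semialgebraic sets [14].

- Sets defined from them by first-order formulas are semialgebraic. In particular, $\Delta$ and $T^*$ are semialgebraic when the problem is.
- *Uniform finiteness:* for a semialgebraic $Y\subset\mathbb R^n\times\mathbb R$, each fibre $\{t:(x,t)\in Y\}$ is a union of points and intervals whose number is bounded independently of $x$.
- Semialgebraic families of nonempty sets have semialgebraic selections. Hence the choices in Algorithm 1 can be made measurably.

## A Proof of Theorem 1

**Lemma 1.** *Let $\Lambda\ge16$ and $1\le t\le t'\le t''\le\Delta(\mu)^{-2}$, and write $D(t,t')=D_\mu(\Lambda;t,t')$.*

*(a) $D(t,t')=O(1+\log(t'/t)/\log\Lambda)$.*

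*(b) $D(t,t')+D(t',t'')\le D(t,t'')\le D(t,t')+D(t',t'')+O(1)$.*

*(c) If $t'=tq^N$, some template of cost at most $D(t,t')$ gives a plan at scale $t$ that is $q\Lambda$-safe from $t$.*

*Proof.* In a plan, a *survey* of size $n$ is the fixed covering list of setups, each with size $n$.

(a) Suppose all survivors satisfy $\|\lambda-\mu\|^2\le1/n$, where $n\le\Delta(\mu)^{-2}$. Then $\Delta(\lambda)^2\le4/n$, so a survey of size $\Lambda n/4$ is safe. Repeat this, starting from $n=t$.

(b) Cut an optimal plan at its first batch of size at least $t'$, and include that batch in both parts. The costs of the parts add up to the original cost. The second part is safe from $t'$, because $t'\|\lambda-\mu\|^2\le1$ implies all the omitted constraints. For the upper bound, join two optimal plans by a survey of size $t'$. This survey is safe because an earlier batch of at least that size was safe and the sets $B_j$ decrease.

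(c) In an optimal plan, replace $n_j$ by $\max\{t,n_1,\dots,n_j\}$. This preserves safety, since size $t$ is safe and the sets $B_j$ only shrink. End the plan at its first size that is at least $t'$, and lower that size to $t'$. Rounding all sizes up to the grid $tq^k$ gives a $q\Lambda$-safe plan.

Let $x^j_a$ be the largest exponent among the first $j$ batches whose setup contains $a$, or $0$ if there is none. The set $B_{j+1}$ depends only on $x^j$. If $(U_j,x^j)=(U_{j'},x^{j'})$ with $j<j'$, delete batches $j+1,\dots,j'$. This preserves safety and the final exponent, and does not increase the cost. After all such deletions, at most $|\mathcal U|(N+1)^K$ batches remain. ∎

*Proof of Theorem 1.* Fix a feasible algorithm. Put $\xi=\ell^{-(2K+3)}$ and $\Lambda'=\Lambda\xi^{-3}$. By Lemma 1(a) we may assume $\Delta(\mu)^{-2}\ge2$.

Choose powers of two $1=s_0<\dots<s_H$ such that $s_H$ is the largest one not exceeding $\Delta(\mu)^{-2}$, each ratio $s_{i+1}/s_i$ is at most $2^{\lceil\ell^2\rceil}$, and $H=O(1+R/\ell)$. Let $D_i=D_\mu(\Lambda';s_i,s_{i+1})$. Lemma 1 gives

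$$D_i=O(\ell),\qquad \sum_{i<H}D_i\ge D_\mu(\Lambda')-O(H).\tag{4}$$

**Step 1. Early stopping.** Choose $\lambda\in\mathrm{Alt}(\mu)$ within distance $2\Delta(\mu)$ of $\mu$. The laws of the first $\lfloor\xi^2s_H\rfloor$ rewards of all arms under $\mu$ and $\lambda$ have KL divergence at most $2K\xi^2$. By Pinsker's inequality and correctness at $\lambda$, the probability under $\mu$ of returning the correct answer before time $\xi^2s_H$ is at most $\delta+\sqrt K\xi$. Hence

$$\mathbb P_\mu(\tau<\xi^2s_H)\le2\delta+\sqrt K\xi.$$

**Step 2. Reading plans from a run.** If batch $b$ ends at time $e_b$, let $n_b$ be the least power of two that is at least $e_b/\xi^2$. On $\{\tau\ge\xi^2s_H\}$, let plan $i$ run from the first batch with $n_b\ge s_i$ through the first with $n_b\ge s_{i+1}$, with sizes $\min\{n_b,s_{i+1}\}$. Different plans use different transitions, so their costs sum to at most $S$.

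For a batch $b$ of plan $i$, let $y$ be its size. Let $x_a$ be the maximum of $s_i$ and all $n_{b'}$ with $b'<b$ and $a\in U_{b'}$. These numbers are powers of two in $[s_i,s_{i+1}]$, so the pair $(x,y)$ has $O(\ell^{2K+2})$ possible values. The batch violates $\Lambda'$-safety from $s_i$ exactly when some $\lambda\in\Theta$ satisfies

$$x_a(\lambda_a-\mu_a)^2\le1\ \text{ for all }a,\qquad y\Delta(\lambda)^2>\Lambda'.\tag{5}$$

**Step 3. Violations are unlikely.** Fix such a pair $(x,y)$ and one $\lambda$ satisfying (5). Let $E$ be the event that the algorithm commits to a batch ending after time $\xi^2y/2$, at a moment when each arm $a$ has at most $\xi^2x_a$ plays. If the pair $(x,y)$ occurs, then $E$ occurs.

The event $E$ is determined by the algorithm's internal randomness and the first $\lfloor\xi^2x_a\rfloor$ rewards of each arm $a$. By (5), the KL divergence of these data under $\mu$ and $\lambda$ is at most $K\xi^2/2$.

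Since $\Delta(\lambda)\le\Delta(\mu)+1\le2$, equation (1) gives

$$T(\lambda)\le6K/\Delta(\lambda)^2<6Ky/\Lambda'\le T(\mu).$$

The budget therefore applies at $\lambda$, and Markov's inequality gives

$$\mathbb P_\lambda(E)\le\frac{2\Lambda T(\lambda)}{\xi^2y}\le12K\xi.$$

Pinsker's inequality gives $\mathbb P_\mu(E)\le13K\xi$. By a union bound over $(x,y)$, plan $i$ exists and is unsafe with probability $O(1/\ell)$.

Thus plan $i$ exists and costs at least $D_i$ with probability at least $1-2\delta-O(1/\ell)$. Summing over $i$ and using (4) proves the theorem. ∎

## B Proof of Theorem 2

Abbreviate $T=T(\mu)$ and $\Delta=\Delta(\mu)$. We use the bound $\mathbb P(\|g\|_2\ge\sqrt K+x)\le e^{-x^2/2}$ for a standard Gaussian vector $g$ in $\mathbb R^K$.

### B.1 Correctness and stopping

By (1), every $\lambda\in\mathrm{Alt}(\tilde\mu)$ has $|\lambda-\tilde\mu|_\omega\ge b_i$. A wrong acceptance therefore forces $|y-\mu|_\omega\ge u_i$. Now $|y-\mu|_\omega\le\|g\|_2$, where $g$ is the standardized noise of the test, so this has conditional probability at most $\delta_i$. A phase has at most $N+1$ tests, and $\sum_{n\ge2}1/(n\log^2n)<3$. Hence the algorithm is $\delta$-correct.

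Generate the $O_d(1)$ standardized noise variables of each phase in advance. Let $G_i$ be the event that in phase $i$ all measurement noises are at most $\ell/2$ in absolute value and all test noises have Euclidean norm at most $\sqrt K+\ell$. These events are independent. For large $\Lambda$,

$$\mathbb P(G_i^c)\le O_d(e^{-\ell^2/8})\le p:=\Lambda^{-5d}.$$

On $G_i$ we have $\mu\in\mathcal B$ throughout the phase. Any tested point then satisfies

$$\|\tilde\mu-\mu\|\le\frac{\Delta(\tilde\mu)}{\ell}\le\frac{\sqrt K}{\ell}\sqrt{2/T^*(\tilde\mu)}.\tag{6}$$

It follows that $|\tilde\mu-\mu|_\omega\le b_i\sqrt K/\ell$. Thus $|y-\tilde\mu|_\omega\le b_i-u_i$, and the test accepts.

By (6), $\mu$ and $\tilde\mu$ have the same answer. On a single answer region, $\sqrt{2/T^*}$ is 1-Lipschitz, being a maximum of infima of 1-Lipschitz functions. So (6) also gives

$$T^*(\tilde\mu)\le(1+\sqrt K/\ell)^2\,T^*(\mu).\tag{7}$$

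On $G_i$, every survey with $n\Delta^2\ge\ell^2$ launches a test and ends the run. Let $i^*$ be the least $i$ with $t_i\Delta^2\ge\ell^2$. For $j\ge0$, phase $i^*+j$ is started with probability at most $p^j$. This proves almost sure stopping.

### B.2 The number of plays

We have $t_{i^*}\le\Lambda^d\ell^2T$ and $i^*\le2+\log T$. Write $j_+=\max\{j,0\}$. Since $L\le\Lambda$,

$$\log(1/\delta_{i^*+j})\le L+O_d(\ell)+2j_+.$$

Consequently $b_{i^*+j}^2=O_d((1+j_+)\Lambda)$, and

$$b_i^2/2\le L+O_d(\Lambda/\ell)\qquad\text{for }i\le i^*.\tag{8}$$

Call phase $i$ *regular* if $G_i$ and $G_{i-1}$ hold, where $G_{-1}$ always holds.

**Irregular phases.** A test after a survey of size $n$ uses at most $Kb_i^2n/\ell^2+K$ plays. So for large $\Lambda$, phase $i^*+j$ uses at most $(1+j_+)\Lambda^{d(j+3)}T$ plays, for every $j\ge-i^*$. It is started and irregular with probability at most $2p^{\max\{j,1\}}$. Summing over $j$, irregular phases contribute $O(T)$ plays in expectation.

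**Regular phases.** Every measurement in a regular phase has size at most $\Lambda T/q$. There are three cases.

- A template measurement passed its check with $\mu\in\mathcal B$, so its size is at most $\Lambda/(q\Delta^2)$.
- A survey of size $n$ in step 4 follows one of size $n/q$ that did not end the run. Hence $n<q\ell^2/\Delta^2\le\Lambda T/q$.
- The opening survey has size $1$, or the size of the last measurement of the previous phase. On $G_{i-1}$, the first two cases apply to that measurement.

Sizes in phase $i$ lie in $[t_i,t_{i+1}]$, and the $t_i$ grow geometrically. Measurements in regular phases therefore use $O_d(\ell^2\Lambda T/q)=O_d(\Lambda T/\ell)$ plays in total.

Regular phases contain at most one test altogether, and it occurs in a phase $i\le i^*$. By (7) and (8) it uses at most $T^*(\mu)L+O_d(\Lambda T/\ell)$ plays. This proves the first bound.

### B.3 The switching cost

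Call phase $i$ *early* if $t_{i+1}\le\Delta^{-2}$. There are at most $R/d$ early phases. At most three other phases have index at most $i^*$, so the phases that are not early cost $O_d(1)$ in expectation.

For a fixed template, being $q^{d-1}$-safe from $t$ at scale $t$ is a semialgebraic condition on $(\mu,q,t)$. By uniform finiteness, the set of templates with this property changes only $O_d(1)$ times as $t$ varies, uniformly in $\mu$ and $\Lambda$.

Group the early phases into periods of at most $m$ phases, between restorations of the list. In all but $O_d(1)$ periods, the set of safe templates is the same at every phase. The exceptional periods cost $O_d(1)$ in total.

Consider any other period, and suppose all its events $G_i$ hold. Before measurement $j$ of a template we have $\mathcal B\subset B_j$, since each confidence interval contains the true mean and has length $n^{-1/2}$. So no safe template is deleted during the period. By Lemma 1(c), the template selected in phase $i$ costs at most $D_\mu(\Lambda/q^2;t_i,t_{i+1})$.

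A phase with no deletion costs at most this amount plus $O(1)$, with a constant independent of $d$. At most $|\mathcal P|$ phases of the period delete a template, and together they cost at most $\Gamma|\mathcal P|=m$.

The event that some $G_i$ of a period fails contributes at most $m^2\Gamma p\le1$ to its expected cost. There are at most $1+R/(dm)$ periods. Summing and applying the left inequality of Lemma 1(b) gives

$$\mathbb E_\mu[S]\le D_\mu(\Lambda/q^2)+O(R/d)+O_d(1).\qquad∎$$

## C Proof of Theorem 3

**Lemma 2.** *Under either hypothesis of Theorem 3, for $d\ge4$ and $\Lambda$ large given $d$,*

$$D_\mu(\Lambda^{1-2/d})\le D_\mu(\Lambda^{1+1/d})+O(R/d)+O_d(1).$$

*Proof.* For polyhedral problems this follows from Theorem 4, which is proved independently in Appendix D. Suppose the problem is semialgebraic and unstructured. We compress a safe plan so that it needs a smaller budget.

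For $x\in\mathbb Z^K$ and $y\in\mathbb Z$, let $\Pi(t;x,y)$ be the statement

$$tq^y\Delta(\lambda)^2\le1\quad\text{for every }\lambda\in\Theta\text{ with }tq^{x_a}(\lambda_a-\mu_a)^2\le1\text{ for all }a.$$

The constraints define a box centred at $\mu$. Its intersection with $\bar\Theta$ is a nondegenerate box in which $\Theta$ is dense. Replacing $\Theta$ by $\bar\Theta$ therefore does not change the statement.

Call an early phase $i$ *calm* if, for all $x\in\{0,\dots,N\}^K$ and $|y|\le N$, the truth value of $\Pi(t;x,y)$ is constant on $t\in[t_iq^{-N},t_iq^N]$. By uniform finiteness, all but $O_d(1)$ early phases are calm.

Let $\varphi(k)=\lfloor k(d-3)/(d+2)\rfloor$. On the integers this map is nondecreasing and 1-Lipschitz, and $\varphi(0)=0$. We claim that in a calm phase, for $x,y$ in the above ranges,

$$\Pi(t_i;x,y)\ \Longrightarrow\ \Pi\big(t_i;\varphi(x),\varphi(y)-1\big),\tag{9}$$

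where $\varphi$ acts coordinatewise.

Put $\sigma=\varphi(y)-y$, so that $|\sigma|\le N$. Calmness gives $\Pi(t_iq^\sigma;x,y)$, which is the same statement as $\Pi(t_i;x+\sigma\mathbf 1,\varphi(y))$.

Take $\lambda\in\Theta$ in the box of $\varphi(x)$. Form $\lambda'\in\bar\Theta$ by resetting coordinate $a$ to $\mu_a$ whenever $\varphi(x_a)\ge\varphi(y)$. This moves the point by at most $\rho=(t_iq^{\varphi(y)})^{-1/2}$. For every other coordinate,

$$0<\varphi(y)-\varphi(x_a)\le y-x_a,$$

so $\varphi(x_a)\ge x_a+\sigma$. Hence $\lambda'$ lies in the box of $x+\sigma\mathbf 1$, and $\Delta(\lambda')\le\rho$. Thus $\Delta(\lambda)\le2\rho$, which proves (9) when $q\ge4$.

By Lemma 1(c), some template of cost at most $D_\mu(q^{d+1};t_i,t_{i+1})$ is $q^{d+2}$-safe from $t_i$. In the notation of that lemma, this means $\Pi(t_i;x^{j-1},k_j-d-2)$ for every $j$. Replace each $k_j$ by $\varphi(k_j)$. Since

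$$\varphi(k_j-d-2)-1=\varphi(k_j)-(d-2),$$

implication (9) shows that the new plan is $q^{d-2}$-safe. It has the same cost and reaches $t_iq^{\varphi(N)}\ge t_{i+1}/\Lambda^6$. Parts (a) and (b) of Lemma 1 now give

$$D_\mu(q^{d-2};t_i,t_{i+1})\le D_\mu(q^{d+1};t_i,t_{i+1})+O(1).$$

Each phase that is not calm, and the final partial range up to $\Delta(\mu)^{-2}$, costs $O_d(1)$ by Lemma 1(a). Summing over the at most $R/d$ early phases with Lemma 1(b) finishes the proof. ∎

*Proof of Theorem 3.* For each $\lambda$ with $T(\lambda)\le T(\mu)$, Theorem 2 gives

$$\mathbb E_\lambda[\tau]\le\big(1-\eta+O_d(1/\ell)\big)\Lambda T(\lambda).$$

So Algorithm 1 is feasible for large $\Lambda$. The three budgets $\Lambda^{1-2/d}$, $\Lambda$ and $\Lambda\ell^{6K+9}$ then lie in $[\Lambda^{1-2/d},\Lambda^{1+1/d}]$. By monotonicity and Lemma 2, the corresponding values of $D_\mu$ differ by $O(R/d)+O_d(1)$. Apply Theorems 1 and 2, choosing first $d$ and then $M$ large enough. ∎

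## D Proof of Theorem 4

Hoffman's bound [4] states that, for a fixed matrix $Q$, the distance from $x$ to a nonempty polyhedron $\{x':Qx'\le b\}$ is at most a constant times $\|(Qx-b)_+\|$. The constant does not depend on $x$ or $b$.

Let $\mathrm{cl}(x)=\min\{|f(x)|:f\in\mathcal H,\ f(x)\ne0\}$ be the *clearance* of $x$, with $\min\emptyset=\infty$. A point lies in the closure of a face exactly when each of its nonzero signs agrees with that face.

**Lemma 3.** *There is a constant $A\ge1$ such that the following hold for every face $F\subset Z$.*

*(a) If $x\notin Z$, then $\Delta(x)\ge\mathrm{cl}(x)$.*

*(b) If the pattern of $\mu$ at resolution $r$ is that of $F$, then $\mathrm{dist}(\mu,\bar F)\le Ar$. For any $r\le1/A$, the functions with $|f(\mu)|\le r$ have a common zero within distance $Ar$ of $\mu$.*

*(c) Let $C$ be a certificate for $F$ and let $\nu\in F$. If $\lambda\in\Theta$ has all the nonzero signs of $F$, then $\Delta(\lambda)\le A\|\lambda-\nu\|_C$.*

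*(d) Suppose $C$ is not a certificate for $F$. For $\nu\in F$ and $0<\rho\le\mathrm{cl}(\nu)/2$, some $x\in\bar\Theta$ agrees with $\nu$ on $C$ and satisfies $\|x-\nu\|=\rho$ and $\Delta(x)\ge\rho/A$.*

*Proof.* (a) If $\Delta(x)<\mathrm{cl}(x)$, two different answer regions contain points closer to $x$ than $\mathrm{cl}(x)$. These points have all the nonzero signs of $x$. So $x$ lies in the closures of both regions, and $x\in Z$.

(b) Apply Hoffman's bound to the finitely many systems involved. For the second claim, a subset of $\mathcal H$ with no common zero has $\inf_x\max_f|f(x)|>0$. Take $1/A$ smaller than all these infima.

(c) Let $G$ be the face of $\lambda$. The polyhedron of points of $\bar G$ that agree with $\nu$ on $C$ contains $\nu$. By Hoffman's bound, it contains a point $x$ with $\|x-\lambda\|\le A\|\lambda-\nu\|_C$. No $f\in\mathcal H$ has opposite signs at $\nu$ and $x$, so the points $\nu+\epsilon(x-\nu)$ with $0<\epsilon<1$ lie in one face within $\bar\Theta$. The direction $x-\nu$ vanishes on $C$, so it does not resolve $F$, and this face lies in $Z$. As $Z$ is closed, $x\in Z$. Hence $\Delta(\lambda)\le\|x-\lambda\|$.

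(d) For each of the finitely many pairs $(F,C)$, fix a resolving direction $v$ of norm one that vanishes on $C$. The point $x=\nu+\rho v$ has the same signs as $\nu+\epsilon v$ for small $\epsilon$, so $x\in\bar\Theta\setminus Z$. If $f(\nu)\ne0$, then $|f(x)|\ge\rho$. Otherwise $|f(x)|$ is a fixed multiple of $\rho$. Thus $\mathrm{cl}(x)\ge\rho/A$ for large enough $A$, and (a) applies. ∎

*Proof of Theorem 4.* **Step 1. Splitting the scales.** The values $|f(\mu)|$ cut $[0,1)$ into $O(1)$ intervals $[r_-,r_+)$ on which the pattern is constant. Call an interval *tied* if its pattern is that of a face $F\subset Z$.

For a tied interval, Lemma 3(b) gives $\nu\in\bar F$ with $\|\nu-\mu\|\le Ar_-$. Hence $\Delta(\mu)\le Ar_-$, which proves $V(\mu)=O(\log T(\mu))$. If $\Delta(\mu)\ge1$ the theorem follows, so assume $\Delta(\mu)<1$.

Conversely, suppose $r_-\le1/A$ and $r_+>2Ar_-+\Delta(\mu)$. The common zero $\nu$ from Lemma 3(b) has the given pattern as its sign vector, and

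$$\mathrm{cl}(\nu)\ge r_+-Ar_->\Delta(\mu)+Ar_-\ge\Delta(\nu).$$

By Lemma 3(a), $\nu\in Z$, so the interval is tied. Tied intervals therefore cover $[\Delta(\mu),1]$ up to a set of $dr/r$-measure $O(1)$.

For a tied interval, put $t_-=4/r_+^2$ and $t_+=(4Ar_-)^{-2}$. Discard it if $t_-\ge t_+$, since it then contributes $O(1)$ to $V$. Otherwise $Ar_-<r_+/8$, so $\nu\in F$ and $\mathrm{cl}(\nu)\ge r_+/2$. The remaining ranges $[t_-,t_+]$ are disjoint subsets of $[1,\Delta(\mu)^{-2}]$. Their complement consists of $O(1)$ intervals of bounded logarithmic length. By Lemma 1 it suffices to prove

$$\frac{\kappa(F)\log(t_+/t_-)}{\log(16A^2\Lambda)}-O(1)\le D_\mu(\Lambda;t_-,t_+)\le\frac{\kappa(F)\log(t_+/t_-)}{\log(\Lambda/(4A^2))}+O(1).\tag{10}$$

Indeed, $\log(t_+/t_-)=2\log(r_+/r_-)-O(1)$, and both denominators equal $\ell+O(1)$.

**Step 2. Upper bound.** Follow the legs of a cycle of mean weight $\kappa(F)$. Give every batch of leg $k$ the size $t_-(\Lambda/(4A^2))^k$, and end after the first leg that reaches $t_+$.

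Every survivor is within $t_-^{-1/2}=r_+/2$ of $\mu$, so it has the nonzero signs of $F$. It also satisfies $\Delta(\lambda)\le2t_-^{-1/2}$, so the first leg is safe. After a leg of size $n<t_+$, Lemma 3(c) gives

$$\Delta(\lambda)\le A(n^{-1/2}+Ar_-)\le2An^{-1/2}$$

for every survivor, so the next leg is safe. The first $k$ legs cost at most $k\kappa(F)+O(1)$. This proves the upper bound in (10).

**Step 3. Lower bound.** Take an optimal plan, with nondecreasing sizes as in the proof of Lemma 1(c). Let $W=16A^2\Lambda$, and consider a window $(t,Wt]$ with $t\ge t_-$ and $Wt<t_+$. Let $C$ be the union of the setups of the batches whose sizes lie in this window. We claim that $C$ is a certificate.

If it is not, apply Lemma 3(d) with $\rho=1/(2\sqrt t)\le\mathrm{cl}(\nu)/2$. Since $\|\nu-\mu\|\le1/(4\sqrt{t_+})$, every $\lambda\in\Theta$ close enough to the resulting point satisfies

$$\|\lambda-\mu\|<t^{-1/2},\qquad\|\lambda-\mu\|_C<(Wt)^{-1/2},\qquad\Delta(\lambda)>\frac1{4A\sqrt t}.$$

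This $\lambda$ survives until the first batch of size greater than $Wt$. That batch exists and violates (3), a contradiction.

The empty set is not a certificate, by Lemma 3(c) applied to $\mu$. So consecutive windows give consecutive legs, apart from the uncounted transition into the first batch of the plan. Removing cycles from a chain of $k$ legs leaves fewer than $|\mathcal U|$ legs, so the chain costs at least $(k-|\mathcal U|)\kappa(F)$. There are at least $\log(t_+/t_-)/\log W-1$ consecutive windows. This proves the lower bound in (10). ∎

## E Derivation of the Examples

**Cost models.** With single-arm setups and metric costs, each leg costs at least the length of the shortest path visiting a certificate. Walking back and forth along that path attains this value, because each leg may begin with a free repetition of the current arm. Unit costs give $h(F)-1$. With setups of size at most $s+1$, covering a smallest certificate takes $\lceil h(F)/(s+1)\rceil$ batches.

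With unrestricted batches, $\kappa\equiv1$. Step 1 of Appendix D then gives $V(\mu)=\log T(\mu)+O(1)$.

**Top-$m$ and best arm.** Take $\mathcal H=\{(x_a-x_b)/2:a<b\}$. Outside a set of resolutions of $dr/r$-measure $O(1)$, no difference $|\mu_a-\mu_b|$ lies in $(2r,4r]$. The relation $|\mu_a-\mu_b|\le2r$ is then an equivalence, and the pattern is that of the face on which equivalent arms are tied.

This face lies in $Z$ exactly when arms $m$ and $m+1$ are tied. Their class is then $\{a:g_a\le2r\}$. Suppose it has $i$ members among the top $m$ and $j$ below. A direction resolves the face exactly when it places some $i$ members of the class strictly above the other $j$. Members on which it vanishes must lie on the same side. Conversely, any set of at most $\max\{i,j\}$ members can be placed on a side where the direction is zero. Hence

$$h(F)=\max\{i,j\}+1,\qquad \max\{i,j\}=\#\big\{k\ge1:\min\{g_{m+1-k},g_{m+k}\}\le2r\big\}.$$

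Since $2\int_0^1\mathbb 1[g\le2r]\,dr/r=\psi(g)+O(1)$, the first two rows follow. For $m=1$ we have $h(F)=\#\{a:g_a\le2r\}$, so

$$\lceil h(F)/(s+1)\rceil=\#\{k\ge0:g_{1+k(s+1)}\le2r\}.$$

This gives the row for sparse batches.

**Ranking.** With the same $\mathcal H$, a face lies in $Z$ exactly when some pair is tied. Any tied pair is a certificate. No single arm is one, because the other arms can be moved to break all ties. So $h(F)=2$.

**Thresholding.** A face lies in $Z$ exactly when some arm equals the threshold. That arm alone is a certificate, so $\kappa(F)=0$.

**Linear problem.** Let $X$ have full column rank and let $z\ne0$. Take $\mathcal H$ to consist of linear equations for the range of $X$ and one linear function $f_0$ with $f_0(X\theta)$ a positive multiple of $\langle z,\theta\rangle$. There is a single boundary face, and it is the pattern exactly when $r\ge|f_0(\mu)|$. Moreover, $|f_0(\mu)|$ is a constant multiple of $\Delta(\mu)$.

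The resolving directions are the vectors $X\zeta$ with $\langle z,\zeta\rangle\ne0$. Thus $C$ is a certificate exactly when $z$ lies in the span of the rows of $X$ indexed by $C$. This gives $h(F)=\min\{\|u\|_0:X^\top u=z\}$ and $V(\mu)=(h(F)-1)\log T(\mu)+O(1)$. ∎
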